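# The information lost to an unobserved past in cluster models for earthquake occurrences

Claude

*Autonomous unpublished manuscript*

The exact likelihood of a stationary space–time ETAS model is studied when nothing is observed before the catalog begins. We prove that it is locally asymptotically normal for every Omori exponent $p>1$, outside an explicit set of critical parameters, and we compute its information matrix.

The unobserved past can destroy a positive fraction of the information, however long the catalog is. The lost directions form an explicit Krylov space of the spatial triggering operator. For Gaussian aftershock zones of fixed width, this space is either trivial or all of $L^2$. If the zones grow with magnitude, it has finite dimension, and we construct an estimator that attains the resulting efficiency bound.

## 1. Introduction

Suppose a catalog lists the earthquakes of a region during $(0,T]$. Some are background quakes, some were triggered by earlier entries, and some are "orphans," triggered by quakes that occurred before time 0. Declustering aims to isolate the first group, but the orphans have no visible parent either.

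Wu [19] treats declustering as a filtering problem. His filter starts with no active cluster, and he suggests that confidence intervals can be taken from the theory of hidden Markov models [1], in which the initial state is asymptotically irrelevant. His clusters are short-lived and do not overlap. He compares the results with those of [20], which uses the epidemic-type aftershock sequence (ETAS) model [13]. There aftershocks decay by the Omori law $t^{-p}$, with $p$ typically a little above 1, and productivity can have infinite variance. The initial state then consists of infinitely many unfinished clusters. We ask how much it costs not to know it.

The asymptotic theory of Ogata [12] and Rathbun [15] leads to the information matrix $I$ of the likelihood given the past. A recent efficiency theory for Hawkes processes is in [4]. Seismologists have found difficulties in practice. Hessian-based standard errors can be inaccurate [18], declustering is unreliable under long memory [16], and orphans may account for most of the apparent background in California [17].

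The closest mathematical work is by Herrera-Marín. In [8] he obtains minimax rates for the branching ratio over nonparametric classes of long-memory kernels. The unobserved past contributes only a vanishing term there. In [9], for nearly unstable processes, he leaves open the problem of controlling the information that it carries.

We solve this problem for the subcritical parametric space–time model. The exact likelihood behaves as if the background map contained an additional unknown function from a certain space $V$, although the model has no such parameter. Let the spatial profile of the aftershocks of a quake of magnitude $M$ at $y$ have leading terms $e^{\alpha_kM}f_k(\cdot,y)$, let $\beta$ be the Gutenberg–Richter rate, and let $R$ be the resolvent of the mean triggering operator. Then $V$ is spanned by the functions

$$R^jf_k(\cdot,y),\qquad 1\le j<\frac{\alpha_k/\beta-1/2}{p-1}.$$

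The main step is to show that no test, linear or not, can detect a shift of order $T^{-1/2}$ in these directions. We do this through an inequality for the characteristic functional of the orphans.

Section 2 gives the model and the main theorem; Section 3 states the two results on orphans behind it; Section 4 applies it to the Gaussian kernels of [19] and [20]; Section 5 discusses its scope; Appendix A treats the likelihood and the estimators; Appendix B contains the remaining proofs.

## 2. The generic model

### 2.1. Formulation of the model

Let $E\subset\mathbf R^d$ be a compact rectangle. The quakes form a point process $O=\{(t_i,x_i,M_i)\}$ on $\mathbf R\times E\times[0,\infty)$. Each magnitude is exponential with known rate $\beta$, independently of the quake's time and place and of all earlier quakes. Times and places have conditional intensity

$$\lambda(t,x)=\mu(x)+\sum_{t_i<t}g(t-t_i)\,u(x;x_i,M_i),\qquad g(t)=\nu c^\nu(t+c)^{-p},\tag{2.1}$$

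where $\nu=p-1>0$ and $c>0$. Write $\kappa=gu$ and $\bar G(t)=\int_t^\infty g$. The functions $\mu$ and $\kappa$ depend on a finite-dimensional parameter $\theta$, and $\nabla$ denotes the gradient in $\theta$.

**Condition 1.** The background $\mu$ is bounded and bounded away from zero, $u>0$, and $\sup_y\int_E\mathbb E\,u(x;y,M)\,dx\le n<1$.

**Condition 2.** For some $\bar\alpha<\beta$, the function $u$ and each of its $x$-derivatives are bounded by a constant times $e^{\bar\alpha M}$. Moreover,

$$u(x;y,M)=\sum_{k=1}^re^{\alpha_kM}f_k(x,y)+u_0(x;y,M),\qquad |u_0|\le Ce^{\alpha_0M},\tag{2.2}$$

where $r\ge0$, the $f_k$ are continuous, and $\beta>\alpha_1>\dots>\alpha_r\ge\beta/2>\alpha_0$.

**Condition 3.** Near the true parameter, Condition 1 holds uniformly, and $\mu$ and $\kappa$ are twice continuously differentiable in $\theta$. The derivatives of $\mu$ are bounded, and for some $\bar p>1$ and $\bar\alpha<\beta$,

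$$\kappa+|\nabla\kappa|+|\nabla^2\kappa|+|\nabla\kappa|^2/\kappa\le\bar\kappa(t,M):=C(1+t)^{-\bar p}e^{\bar\alpha M}.$$

We use the stationary version given by the cluster construction [6]. Background quakes are Poisson with intensity $\mu$, and each quake has a Poisson process of children with intensity $\kappa$. This process is mixing [3]. Let $P_\theta^T$ be the law of its restriction to $(0,T]$.

Define

$$(Qv)(x)=\int_E\mathbb E\,u(x;y,M)\,v(y)\,dy,\qquad R=(1-Q)^{-1}.$$

The operator $Q$ has a bounded kernel and has norm at most $n$ on $L^1$. Hence $\|Q^l\|\le Cn^l$ on $L^1$, $L^2$ and $L^\infty$. The mean intensity is the bounded function $R\mu$. For $t>0$ we write

$$\lambda=\mu+Y+\Lambda,$$

where $Y$ and $\Lambda$ are the parts of the sum in (2.1) over $t_i\le0$ and over $0<t_i<t$. We call $Y$ the *orphan field*. It is unobserved and decreasing in $t$, and $\mathbb EY(t)=\bar G(t)QR\mu$.

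The symbol $\langle\cdot,\cdot\rangle$ denotes the integral of a product, and $\|\cdot\|$ the $L^2$ norm, on $E$ or on $(0,T]\times E$ as appropriate.

### 2.2. The exact likelihood

**Definition 2.1.** A pair $(j,k)$, with $j\ge1$ and $1\le k\le r$, is *active* if $j\nu<\alpha_k/\beta-1/2$. The *orphan space* is

$$V=\overline{\operatorname{span}}\,\{R^jf_k(\cdot,y):\ y\in E,\ (j,k)\text{ active}\}\subset L^2(E).$$

The parameter is *noncritical* if no pair satisfies $j\nu=\alpha_k/\beta-1/2$.

Define the matrix $I^*$ by

$$h^\top I^*h=\min_{v\in V}\ \mathbb E\int_E\frac{\{h^\top\nabla\lambda(0,x)-v(x)\}^2}{\lambda(0,x)}\,dx.\tag{2.3}$$

Taking $v=0$ instead gives the classical information $I$. Since $\mathbb E[1/\lambda(0,x)]$ is bounded above and away from zero, the minimum is attained at an orthogonal projection $v=h^\top v^*$.

**Theorem 2.2.** *Assume Conditions 1–3 and let $\theta$ be noncritical. There are functions $\Delta_T$ of the catalog on $(0,T]$ such that, under $P_\theta^T$, we have $\Delta_T\Rightarrow N(0,I^*)$ and*

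$$\log\frac{dP^T_{\theta+h_T/\sqrt T}}{dP^T_\theta}=h_T^\top\Delta_T-\tfrac12h_T^\top I^*h_T+o_P(1)$$

*for every bounded family $h_T$.*

If $I^*$ is nonsingular, Hájek's convolution theorem [5] shows that the limit law of every regular estimator has $N(0,(I^*)^{-1})$ as a convolution factor. So when $I^*\ne I$, no regular estimator has the classical limit $N(0,I^{-1})$.

## 3. The orphan field

The first result says that spatial contrasts orthogonal to $V$ do not feel the fluctuations of the orphans.

**Theorem 3.1.** *Assume Conditions 1 and 2 and noncriticality. If $\varphi\in L^2(E)$ is orthogonal to $V$, then*

$$\int_0^T\langle\varphi,Y(t)-\mathbb EY(t)\rangle\,dt=o_P(\sqrt T).$$

The second says that the orphans hide every direction in $V$. For random elements of $L^2((0,T]\times E)$, let

$$\operatorname{dist}(X,X')=\inf\mathbb E\min(1,\|X-X'\|),$$

where the infimum is over couplings. This is a translation-invariant metric on laws. The time-independent function $v/\sqrt T$ has norm $\|v\|$ for every $T$.

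**Theorem 3.2.** *Assume Conditions 1 and 2. For every $v\in V$,*

$$\operatorname{dist}(Y+v/\sqrt T,\;Y)\to0.$$

The powers of $R$ come from the mean rate of descendants of all generations. At lag $s$ after a quake with profile $u$, this rate is $\rho(s)u$, where $\rho(s)=\sum_{l\ge1}g^{*l}(s)Q^{l-1}$. This is an operator version of the renormalized Omori law of [7].

**Lemma 3.3.** *In the operator norms of $L^1$, $L^2$ and $L^\infty$, we have $\|\rho(s)\|\le Cg(s)$. There are constants $c_j\ne0$ such that, for $s\ge1$,*

$$\rho(s)=\sum_{j\ge1,\ j\nu<1/2}c_j\,s^{-1-j\nu}\,Q^{j-1}R^{j+1}+O(s^{-3/2}).\tag{3.1}$$

Heuristically, the largest quake of age about $T$ has $e^{\alpha_kM}\approx T^{\alpha_k/\beta}$. Its contribution through the $j$th term of (3.1) exceeds $T^{-1/2}$ exactly when $(j,k)$ is active.

## 4. Application to Gaussian aftershock zones

Let $d=2$ and $\mu=\gamma\mu_1$, where the shape $\mu_1$ is known, bounded and bounded away from zero. Take

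$$u(x;y,M)=\frac{Ke^{\alpha M}}{2\pi\sigma^2e^{\zeta M}}\exp\left(-\frac{|x-y|^2}{2\sigma^2e^{\zeta M}}\right),\qquad 0<\alpha<\beta,\quad \frac{K\beta}{\beta-\alpha}<1.\tag{4.1}$$

The spatial kernel of [19] has $\zeta=0$, and the Gaussian kernel of [20] has $\zeta=\alpha$. A free exponent $\zeta$ was proposed in [14].

Write $\theta=(\gamma,\vartheta)$ with $\vartheta=(K,\alpha,\sigma,\zeta,c,p)$. The exponent $\zeta$ may be free and positive, tied to $\alpha$, or fixed at 0; in the last two cases it is omitted from $\vartheta$. For statements about estimators, $\vartheta$ is an interior point of a known compact convex set $\Theta$ of such parameters.

Identify $x$ with a complex number $z$. Let $\mathcal P_k$ be the space of real polynomials in the span of $z^a\bar z^b$, $0\le a,b<k$. It has dimension $k^2$.

**Theorem 4.1.**

(a) *Let $\zeta=0$. If $\alpha/\beta<p-1/2$, then $I^*=I$. If $\alpha/\beta>p-1/2$, then $V=L^2(E)$, and for every $h$ the laws of the catalog at $\gamma$ and at $\gamma+h/\sqrt T$ merge in total variation. In both cases $\vartheta$ has a $\sqrt T$-consistent estimator.*

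(b) *Let $\zeta>0$. For $j\ge1$, let $k_j$ be the number of integers $k\ge1$ with*

$$k\zeta+j(p-1)\beta<\alpha-\beta/2,$$

*and suppose that no pair of positive integers gives equality. Then $V$ is the direct sum*

$$V=\bigoplus_{j\ge1}R^j\mathcal P_{k_j},\qquad \dim V=\sum_{j\ge1}k_j^2.$$

*We have $I^*=I$ if and only if $\alpha-\zeta<(p-1/2)\beta$. The matrix $I^*$ is nonsingular if and only if $\mu_1\notin V$. This holds if $\mu_1$ is constant, and also if $\mu_1$ has no real analytic version.*

(c) *In case (b), if $\mu_1\notin V$, there is an estimator with*

$$\sqrt T(\hat\theta-\theta)=(I^*)^{-1}\Delta_T+o_P(1).$$

*It is therefore regular and efficient, with limit $N(0,(I^*)^{-1})$.*

Thus the kernel of [20] loses no information, for any $p>1$. With a fixed width and $\alpha/\beta>p-1/2$, knowing the background map exactly adds no information about $\vartheta$. For a uniform background and noncritical parameters, any growth of the aftershock zones restores the parametric rate for $\gamma$. As an intermediate example, $\beta=2.3$, $\alpha=2.2$, $\zeta=0.6$ and $p=1.05$ give $V=\operatorname{span}\{R1,R^21,R^31\}$.

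Even when $I^*=I$, the bound need not be attained by assuming that no cluster is active at time 0. The next statement quantifies the orphan bias described in [17].

**Proposition 4.2.** *Let $p<3/2$ and let $\vartheta$ be known. If $\tilde\gamma$ maximizes the likelihood computed with $Y=0$, then $P(\tilde\gamma-\gamma>aT^{1-p})\to1$ for some $a>0$.*

Finally, consider the mother quake model of [19] with overlapping clusters that obey the Omori law. Single quakes and mother quakes are independent uniform Poisson processes of intensities $\gamma$ and $\varepsilon$. Each mother has an exponential magnitude and Poisson offspring with intensity $gu$, where $\zeta=0$. No other quake has offspring.

**Proposition 4.3.** *If $\alpha/\beta>p-1/2$, the laws of this catalog at $\gamma$ and at $\gamma+h/\sqrt T$ merge in total variation for every $h$. This remains true if the mothers in $(0,T]$ and their magnitudes are revealed.*

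The number of single quakes is $\gamma|E|T+O_P(\sqrt T)$. So in this model no declustering rule counts them to within $O_P(\sqrt T)$, locally uniformly in $\gamma$.

## 5. Discussion

The unknown initial state has two effects. Its mean causes a bias, which can be removed. Its fluctuations remove the part of the score that lies in $V$, and no method recovers that part. Theorem 2.2 also covers inverse power spatial kernels, for which Taylor expansion gives (2.2) just as in the Gaussian case.

The loss depends on unbounded productivity. If productivity is capped, Condition 2 holds with $r=0$, and Theorem 2.2 gives $I^*=I$.

We have not treated critical parameters or triggering from outside $E$. The last step of our efficient estimator evaluates the exact likelihood at finitely many points, and we make no claim about its computational cost.

# Appendix A: Likelihood and efficient estimators

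Let $W(dt,dx)=O(dt,dx)-\lambda\,dt\,dx$. We use two elementary facts.

First, consider two catalogs on $(0,T]$ with the same triggering kernel and with intensities $b+\Lambda$ and $b'+\Lambda$, where $b,b'\ge b_0>0$ are bounded and deterministic. We have $x\log(x/y)-x+y\le(x-y)^2/y$. By the point process likelihood formula [3], their Kullback–Leibler divergence is therefore at most $\|b-b'\|^2/b_0$. For random baselines determined before time 0, Pinsker's inequality gives

$$\text{total variation distance of the catalogs}\ \le\ C\operatorname{dist}(b,b').\tag{A.1}$$

Second, if $b\ge0$ is decreasing and $F$ is absolutely continuous, integration by parts gives

$$\left|\int_a^TF'(t)b(t)\,dt\right|\le2\,b(0)\sup|F|,\qquad 0\le a\le T.\tag{A.2}$$

## A.1. Likelihood

**Proof of Theorem 2.2.** We obtain the observed likelihood ratio by conditioning a complete one, as in [10]. By passing to subsequences, we may assume $h_T\to h$. Put

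$$\psi=(\nabla\lambda-v^*)/\lambda,\qquad \Delta_T^\circ=T^{-1/2}\int_{(0,T]\times E}\psi\,dW.$$

The central limit theorem for square-integrable martingales with stationary ergodic increments [2] gives $\Delta_T^\circ\Rightarrow N(0,I^*)$.

*Step 1: an auxiliary alternative.* Let $\theta_T=\theta+h_T/\sqrt T$, and let $v_T$ be $h^\top v^*$ truncated at $\pm T^{1/4}$. Under $\tilde P$, let the history up to time 0 have its law under $\theta$, and let the intensity on $(0,T]$ be $\tilde\lambda=\lambda_{\theta_T}-v_T/\sqrt T$. Set $\xi_T=2\sqrt T\{(\tilde\lambda/\lambda)^{1/2}-1\}$. The density $L_T$ of $\tilde P$ on the whole history up to $T$ satisfies

$$\log L_T=2\int\log\Big(1+\frac{\xi_T}{2\sqrt T}\Big)\,dO-\iint\Big(\frac{\xi_T}{\sqrt T}+\frac{\xi_T^2}{4T}\Big)\lambda\,dt\,dx.$$

By Cauchy–Schwarz, $|\nabla\lambda|^2/\lambda\le C+\sum_{t_i<t}\bar\kappa(t-t_i,M_i)$ uniformly near $\theta$, and this bound is integrable. Dominated convergence yields

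$$\mathbb E\int_E(\xi_T-h^\top\psi)^2\lambda\,dx\to0.$$

The resulting Lindeberg condition shows that the maximum of $|\xi_T|/\sqrt T$ over the observed quakes is $o_P(1)$. By the ergodic theorem, $T^{-1}\int\xi_T^2\,dO$ and $T^{-1}\iint\xi_T^2\lambda$ both tend to $h^\top I^*h$. Expanding the logarithm gives

$$\log L_T=h^\top\Delta_T^\circ-\tfrac12h^\top I^*h+o_P(1).\tag{A.3}$$

*Step 2: the catalog under $\tilde P$ is close in law to $P^T_{\theta_T}$.* Let $Y_1$ and $Y_2$ be the orphan fields computed with the kernel $\kappa_{\theta_T}$ from histories generated under $\theta$ and $\theta_T$, respectively.

Couple these histories as follows. Common background quakes have intensity $\mu_\theta\wedge\mu_{\theta_T}$, and common children of common quakes have intensity $\kappa_\theta\wedge\kappa_{\theta_T}$. All other quakes are generated separately. By Conditions 1 and 3, the unmatched quakes have rate $O(T^{-1/2})$, and their magnitudes are exponential.

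Hence $|Y_1-Y|+|Y_2-Y|$ is bounded by a decreasing random function $Z(t)$ with $\mathbb EZ(t)\le CT^{-1/2}(1+t)^{1-\bar p}$. Its norm is at most $C\{T^{1/4}Z(0)+T^{1/2}Z(\sqrt T)\}$, which tends to zero in mean. Theorem 3.2 now gives

$$\operatorname{dist}(Y_1-v_T/\sqrt T,\;Y_2)\to0.$$

By (A.1), the two laws of the catalog merge in total variation.

*Step 3: $\Delta_T^\circ$ is asymptotically observable.* We treat one coordinate of $\psi$ at a time. The normal equations for (2.3) say that $\varphi(x)=\mathbb E\psi(0,x)$ is orthogonal to $V$.

Fix $\epsilon>0$. Choose a bounded stationary predictable process $\chi(t,x)$, depending only on the last $\ell_0$ units of time, with $\mathbb E\int(\psi-\varphi-\chi)^2\lambda\,dx\le\epsilon^2$. Since $\lambda$ is bounded below, $\|\mathbb E\chi(0,\cdot)\|\le C\epsilon$. Let $\bar\chi(t,x)=\ell^{-1}\int_{t-\ell}^t\chi(a,x)\,da$. By the ergodic theorem and dominated convergence, we can fix $\ell$ so that $\mathbb E\int\bar\chi^2\lambda\,dx\le C\epsilon^2$.

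Put $\tilde\psi=\varphi+(\chi-\bar\chi)\mathbf 1_{\{t>\ell+\ell_0\}}$. The left side of

$$\frac1{\sqrt T}\int\tilde\psi\,[dO-(\mu+\mathbb EY+\Lambda)\,dt\,dx]=\frac1{\sqrt T}\int\tilde\psi\,dW+\frac{\langle\tilde\psi,Y-\mathbb EY\rangle}{\sqrt T}$$

is a function of the catalog. The first term on the right is within $C\epsilon+o(1)$ of $\Delta_T^\circ$ in $L^2(P)$.

In the second term, the part involving $\varphi$ is $o_P(1)$ by Theorem 3.1. The function $\chi-\bar\chi$ is the time derivative of the bounded function $\int_0^\ell(1-a/\ell)\chi(t-a,x)\,da$. So the remaining part is $O_P(T^{-1/2})$, by (A.2) applied to $Y$ and to $\mathbb EY$. Letting $\epsilon\downarrow0$ slowly, we obtain observable $\Delta_T=\Delta_T^\circ+o_P(1)$.

*Step 4: conditioning.* Let $L_T^*=\exp(h^\top\Delta_T-\frac12h^\top I^*h)$. By (A.3), $L_T-L_T^*\to0$ in probability. The variables $L_T$ and their lognormal limit all have mean one, so the $L_T$ are uniformly integrable. For fixed $B$,

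$$\mathbb E\big|\mathbb E[L_T\mid\text{catalog}]-L_T^*\wedge B\big|\le\mathbb E(L_T-B)_++o(1).$$

Thus $\mathbb E[L_T\mid\text{catalog}]=L_T^*+o_P(1)$. By Step 2, this conditional expectation differs from $dP^T_{\theta_T}/dP^T_\theta$ by $o(1)$ in $L^1$. Since $\log L_T^*$ is tight, the theorem follows. $\square$

## A.2. Estimators

In this subsection the model is (4.1). Condition 3 holds uniformly on $\Theta$, since the first two parameter derivatives of $\log\kappa$ are bounded by $C\{1+M+\log(1+t)\}^2$.

**Lemma A.1.** *Let $\tilde\kappa$ be either $\kappa_{\vartheta'}-\kappa_\vartheta$ or a directional derivative $h^\top\nabla_\vartheta\kappa$. For a box $B\subset E$, put*

$$D_B(t)=\sum_{t_i<t}\int_B\tilde\kappa(t-t_i,x;x_i,M_i)\,dx.$$

*If $D_B(1)=D_B(0)$ almost surely for every rational box $B$, then $\vartheta'=\vartheta$ or $h=0$, respectively.*

**Proof.** By stationarity and left continuity, $D_B$ has period 1 almost surely. It is smooth between quakes, and at $t_i$ its $l$th derivative jumps by $\int_B\partial_t^l\tilde\kappa(0,x;x_i,M_i)\,dx$. Almost surely no quake occurs at $t_i+1$, so all these jumps vanish. Since $\tilde\kappa$ is continuous, and analytic in $t$, it vanishes identically. Now

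$$\log\kappa=\log\frac{K\nu c^\nu}{2\pi\sigma^2}+(\alpha-\zeta)M-\frac{|x-y|^2e^{-\zeta M}}{2\sigma^2}-p\log(t+c).$$

The dependence on $t$ determines $(c,p)$, and the dependence on $x$ determines $(\sigma,\zeta)$. The remaining terms then determine $\alpha$ and $K$. The same argument applies to the derivative. $\square$

**Lemma A.2.** *There is an estimator with $\bar\vartheta-\vartheta=O_P(T^{-1/2})$.*

**Proof.** Take a countable algebra that generates the history before time 0 and consists of events depending on bounded time intervals. Enumerate the pairs $(B_j,A_j)$ of a rational box and an event of this algebra, with $A_j$ depending on $(-\ell_j,0)$. Let $\chi_j(t,x)$ indicate that $x\in B_j$ and that the process seen from time $t$ lies in $A_j$. Put $\psi_j(t,x)=\chi_j(t,x)-\chi_j(t-1,x)$ and

$$U_j(\vartheta')=T^{-1}\int_{\{\ell_j+1<t\le T\}}\psi_j\,[dO-\Lambda_{\vartheta'}\,dt\,dx].$$

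Let $\bar\vartheta$ minimize $|U|=\sum_j2^{-j}|U_j|$ over $\Theta$. The function $\psi_j$ is the derivative of $\int_{t-1}^t\chi_j$. So (A.2) and the martingale isometry give $\mathbb E|U(\vartheta)|\le CT^{-1/2}$.

Define

$$\Phi_j(\vartheta')=\mathbb E\int_E\psi_j(0,x)\sum_{t_i<0}\kappa_{\vartheta'}(-t_i,x;x_i,M_i)\,dx.$$

Then $\sup_\Theta|\nabla U+\nabla\Phi|\to0$ in probability. Indeed, the ergodic theorem gives convergence for each $j$ and $\vartheta'$, because quakes before time 0 contribute at most $CT^{-1}\int_0^T(1+t)^{1-\bar p}dt$ in mean. The envelope $\bar\kappa$ gives equicontinuity, and domination uniformly in $j$. Consequently, uniformly on $\Theta$,

$$|U(\vartheta')-U(\vartheta)|\ge|\Phi(\vartheta')-\Phi(\vartheta)|-o_P(1)|\vartheta'-\vartheta|.$$

Suppose that $\Phi(\vartheta')=\Phi(\vartheta)$, or that a directional derivative of $\Phi$ vanishes at $\vartheta$. For the corresponding $D_B$, stationarity gives $\mathbb E[\mathbf 1_AD_B(0)]=\mathbb E[\mathbf 1_AD_B(1)]$ for all $A$ in the algebra. Thus $D_B(0),D_B(1),\dots$ is a stationary integrable martingale. It converges almost surely, which by stationarity forces $D_B(1)=D_B(0)$.

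Lemma A.1 and compactness now give $|\Phi(\vartheta')-\Phi(\vartheta)|\ge a|\vartheta'-\vartheta|$ on $\Theta$, for some $a>0$. Since $|U(\bar\vartheta)|\le|U(\vartheta)|$, the result follows. $\square$

**Proof of Theorem 4.1(c).** Let $\varphi_\vartheta$ be the projection of $\mu_1$ on $V^\perp$, normalized by $\langle\varphi_\vartheta,\mu_1\rangle=1$. The numbers $k_j$ are constant near the true parameter. By part (b), proved in Appendix B, $V$ then has a basis that is Lipschitz in $\vartheta$ in the supremum norm. So $\varphi_\vartheta$ is Lipschitz too. Consider

$$\frac{T^{-1}\int\varphi_\vartheta\,[dO-\Lambda_\vartheta\,dt\,dx]}{1+\langle\varphi_\vartheta,QR\mu_1\rangle\,T^{-1}\int_0^T\bar G(t)\,dt}.$$

At the true $\vartheta$ this equals $\gamma+O_P(T^{-1/2})$, by Theorem 3.1. The numerator and denominator have local Lipschitz constants $O_P(1)$, and the denominator tends to 1. Substituting $\bar\vartheta$ therefore gives a $\sqrt T$-consistent estimator $\bar\gamma$.

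We finish with Le Cam's construction [11]. Round $(\bar\gamma,\bar\vartheta)$ to a grid of mesh $T^{-1/2}$. Fit a quadratic by least squares to the exact log-likelihood at that point and all adjacent grid points, including the diagonal ones. Let $\hat\theta$ maximize the quadratic. Wherever these steps are undefined, use an arbitrary value.

With probability arbitrarily close to one, only boundedly many grid points can be involved, so Theorem 2.2 applies to all of them at once. In the local coordinate $h$, the fitted quadratic is thus $h^\top\Delta_T-\frac12h^\top I^*h$, up to a constant and $o_P(1)$ errors in the coefficients. Its maximizer is $(I^*)^{-1}\Delta_T+o_P(1)$. Regularity follows from Le Cam's third lemma. $\square$

# Appendix B: Proofs

**Proof of Lemma 3.3.** One of $l$ delays with sum $s$ is at least $s/l$. Hence $g^{*l}(s)\le l\,g(s/l)\le l^{p+1}g(s)$. This proves the first claim, and also (3.1) when $\nu\ge1/2$.

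Let $\nu<1/2$. The Laplace transform of $g$ is

$$\hat g(z)=\int_0^\infty\frac y{y+z}\,\frac{c^\nu y^{\nu-1}e^{-cy}}{\Gamma(\nu)}\,dy.$$

Choose $\phi\in(\pi/2,\pi)$ with $\sin\phi>n$. In the sector $|\arg z|\le\phi$ we have $|y+z|\ge y\sin\phi$, so $|\hat g|\le1/\sin\phi$. Thus $\hat\rho=\hat g(1-\hat gQ)^{-1}$ is analytic and bounded there, and it is $O(1/|z|)$ at infinity.

Replacing $e^{-cy}$ by 1 in the integral for $1-\hat g$ makes an error $O(|z|)$. Hence $\hat g(z)=1-\Gamma(1-\nu)(cz)^\nu+O(|z|)$. Near zero,

$$\hat\rho=R+\sum_{j\ge1}(\hat g-1)^jQ^{j-1}R^{j+1}.$$

Therefore, throughout the sector,

$$\hat\rho(z)=R+\sum_{j\ge1,\ j\nu<1/2}\{-\Gamma(1-\nu)c^\nu\}^jz^{j\nu}Q^{j-1}R^{j+1}+O(|z|^{1/2}).$$

Invert along the rays $\arg z=\pm\phi$. By Hankel's formula, the constant contributes zero and $z^a$ contributes $s^{-1-a}/\Gamma(-a)$, which is nonzero for $0<a<1/2$. The remainder contributes $O(s^{-3/2})$. $\square$

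We next record the mean effect of one old quake. A quake at time $-s$ with profile $u$, together with its descendants born before time 0, contributes $\mathcal K(t,s)u$ to $Y(t)$ on average, where

$$\mathcal K(t,s)=g(t+s)+\int_0^sg(t+s-a)Q\rho(a)\,da.$$

The renewal equation $\rho=g+g*Q\rho$, and conditioning on the first generation, give respectively

$$\mathcal K(t,s)=\rho(t+s)-\int_0^tg(t-a)Q\rho(a+s)\,da,\tag{B.1}$$

$$\mathcal K(t,s)=g(t+s)+\int_0^sg(s-a)\mathcal K(t,a)Q\,da.\tag{B.2}$$

In particular, $0\le\mathcal K(t,s)\le\rho(t+s)$ on nonnegative functions. Since $QR=R-1$, we also have

$$\operatorname{span}\{Q^{j-1}R^j:1\le j\le J\}=\operatorname{span}\{R^j:1\le j\le J\}.\tag{B.3}$$

**Proof of Theorem 3.1.** For a function $F$ of age, place and magnitude, let $O(F)$ be its sum over the quakes before time 0, and let $W(F)$ be the compensated sum. Let $\mathcal TF$ be the expected sum of $F$ over a quake's children born before time 0. By (2.1),

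$$O(F)-\mathbb EO(F)=W(F)+O(\mathcal TF)-\mathbb EO(\mathcal TF).$$

Iterate this identity. For fixed $T$, the remainder after $l$ steps is $O(n^l)$ in $L^1$. The integral in the theorem therefore equals $W(\langle\varphi,\mathcal A(s)u\rangle)$, where, by (B.1),

$$\mathcal A(s)=\int_0^T\mathcal K(t,s)\,dt=\int_0^T\{(1-Q)+\bar G(T-t)Q\}\rho(t+s)\,dt.$$

For $1<q\le2$, Burkholder's inequality gives $\mathbb E|W(F)|^q\le C\,\mathbb EO(|F|^q)$. We apply it to each term of (2.2), and then use Minkowski's inequality in $t$.

For $u_0$ take $q=2$. Since $\|\mathcal K(t,s)\|\le Cg(t+s)$, the $L^2(P)$ norm of this term is at most $C\int_0^T(1+t)^{1/2-p}dt=o(\sqrt T)$.

For the $k$th term, let $J\ge0$ be the number of $j$ for which $(j,k)$ is active. By noncriticality, we can choose $q\in(1,\beta/\alpha_k)$ with $1/q<1/2+(J+1)\nu$. Put $a=\min\{(J+1)\nu,1/2\}$, so that $1/q-a<1/2$. By (3.1), (B.3) and $\varphi\perp V$, uniformly in $y$,

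$$|\langle\varphi,(1-Q)\rho(s)f_k(\cdot,y)\rangle|\le C(1+s)^{-1-a},$$

$$|\langle\varphi,Q\rho(s)f_k(\cdot,y)\rangle|\le C(1+s)^{-1-J\nu}.$$

Since $\mathbb Ee^{q\alpha_kM}<\infty$, the $L^q(P)$ norm of this term is at most

$$C\int_0^T(1+t)^{1/q-1-a}\,dt+C\int_0^T(1+t)^{1/q-1-J\nu}(1+T-t)^{-\nu}\,dt.$$

Splitting the second integral at $T/2$, we find that the sum is $O(T^{1/q-a}+T^{1/q-(J+1)\nu}+\log T)=o(\sqrt T)$. $\square$

The proof of Theorem 3.2 uses the following inequality. It bounds the nonlinear part of a characteristic exponent by its real part.

**Lemma B.1.** *Let $z(M)=\sum_{k=1}^rz_ke^{\alpha_kM}+z_0(M)$ be complex, with $\operatorname{Re}z(M)\le0$ for all $M\ge0$. Suppose $|z_k|\le b$ and $|z_0(M)|\le be^{\alpha_0M}$. Then*

$$\sum_{k=1}^r|z_k|^{\beta/\alpha_k}+\mathbb E|e^z-1-z|\le C\{\mathbb E(1-\operatorname{Re}e^z)+b^2\},$$

*where $C$ depends only on the exponents.*

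**Proof.** Call the expression in braces $B$. We use $\mathbb E|z_0|^2\le Cb^2$ and, for $\operatorname{Re}z\le0$,

$$|e^z-1-z|\le\min(|z|^2,2|z|),\qquad |e^z-1|^2\le2(1-\operatorname{Re}e^z).$$

The claim is immediate if $z_1=\dots=z_r=0$. It is also immediate if $b$ exceeds a fixed positive constant, because $\beta/\alpha_k\le2$. Otherwise there is $m\ge1$ with $\sum_k|z_k|e^{\alpha_km}=1$.

Write $z^\circ=z-z_0$. For $M\le m$ we have $|z^\circ|\le1$, so

$$|z^\circ|\le C|e^{z^\circ}-1|\le C(|e^z-1|+|z_0|).$$

Thus $\mathbb E[|z^\circ|^2;M\le m]\le CB$. The functions $e^{-\alpha_kt}$ are linearly independent on $[0,1]$, so $\int_{m-1}^m|z^\circ|^2dM$ is bounded below by a positive constant. It follows that $e^{-\beta m}\le CB$. Hence $|z_k|^{\beta/\alpha_k}\le e^{-\beta m}\le CB$.

Finally, $|e^z-1-z|$ is at most $2|z^\circ|^2+2|z_0|^2$ when $M\le m$, and at most $2e^{\alpha_1(M-m)}+1+|z_0|^2$ when $M>m$. Since $\alpha_1<\beta$, both parts have expectation at most $CB$. $\square$

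**Proof of Theorem 3.2.** The set of $v$ for which the conclusion holds is a closed additive subgroup of $L^2(E)$. By (B.3) and the continuity of $f_k$, it suffices to treat

$$v=Q^{j-1}R^jf,\qquad f=\int_Ef_k(\cdot,y)\chi(y)\,dy,$$

where $(j,k)$ is active and $\chi$ is any bounded function.

*Step 1: the characteristic functional.* For real $\omega\in L^2((0,T]\times E)$, put

$$\mathcal D(\omega)=-\log|\mathbb Ee^{i\langle\omega,Y\rangle}|.$$

Consider a quake with age $s$, place $y$ and magnitude $M$. Let $\xi$ be the contribution to $\langle\omega,Y\rangle$ of this quake and its descendants born before time 0. Conditioning on its children, as in [6], gives $\mathbb Ee^{i\xi}=e^z$, where

$$z(s,y,M)=\langle u(\cdot;y,M),\Psi(s)\rangle,$$

$$\Psi(s,x)=i\int_0^Tg(t+s)\omega(t,x)\,dt+\int_0^sg(s-a)\{\mathbb Ee^{z(a,x,M)}-1\}\,da.\tag{B.4}$$

Here $\operatorname{Re}z\le0$. Since the background quakes are Poisson,

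$$\mathcal D(\omega)=\int_0^\infty\!\!\int_E\mu(y)\,\mathbb E(1-\operatorname{Re}e^{z(s,y,M)})\,dy\,ds.$$

From $|e^z-1|\le\mathbb E|\xi|$ and (B.2) we obtain $|\Psi(s)|\le\int_0^T\mathcal K(t,s)^*|\omega(t)|\,dt$, where the star denotes the adjoint. Therefore, using $p>1$,

$$\int_0^\infty\|\Psi(s)\|^2ds\le C\|\omega\|^2\int_0^\infty\!\!\int_0^\infty g(t+s)^2\,dt\,ds\le C\|\omega\|^2.$$

Put $z_k(s,y)=\langle f_k(\cdot,y),\Psi(s)\rangle$ and $\mathcal N(s,y)=\mathbb E(e^z-1-z)$. Apply Lemma B.1 at each $(s,y)$, with $b=C\|\Psi(s)\|$, and integrate. Since $\mu$ is bounded below,

$$\iint|z_k|^{\beta/\alpha_k}\,dy\,ds+\iint|\mathcal N|\,dy\,ds\le C\{\mathcal D(\omega)+\|\omega\|^2\}.\tag{B.5}$$

The expression in braces in (B.4) equals $Q^*\Psi(a)+\mathcal N(a)$. Solving this renewal equation with (B.2) gives

$$\Psi(s)=i\int_0^T\mathcal K(t,s)^*\omega(t)\,dt+\int_0^s\rho(s-a)^*\mathcal N(a)\,da.\tag{B.6}$$

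*Step 2: representing the shift by old quakes.* Since $(j,k)$ is active, there is $\epsilon>0$ with

$$4\eta:=\tfrac12-(1+\epsilon)(1+j\nu-\alpha_k/\beta)>0.$$

Let $S=T^{1+\epsilon}$, and fix an integer $m$ with $m\epsilon>(1+\epsilon)/2$. The numbers $j'\nu+l$, for $j'\ge1$ with $j'\nu<1/2$ and integers $0\le l<m$, are distinct. So there is a bounded function $H_0$ on $[1,2]$ such that, for all these indices,

$$\int_1^2H_0(a)\,a^{-1-j'\nu-l}\,da=\mathbf 1_{\{j'=j,\ l=0\}}.$$

Put $H(s)=c_j^{-1}S^{j\nu}H_0(s/S)$ on $[S,2S]$. By (3.1) and Taylor expansion in $t/S$, uniformly for $0\le t\le T$,

$$\int H(s)\rho(t+s)\,ds=Q^{j-1}R^{j+1}+O\big(S^{1/2}(T/S)^m+S^{j\nu-1/2}\big).$$

The error tends to zero. Define

$$w(t)=T^{-1/2}\int H(s)\mathcal K(t,s)f\,ds.$$

By (B.1), $\sqrt T\,w(t)=v+\bar G(t)Q^jR^{j+1}f+o(1)$ uniformly. Hence $\|w-v/\sqrt T\|\to0$.

Pair (B.6) with $T^{-1/2}H(s)f$ and integrate in $s$. Using $\|\rho(s)f\|_\infty\le Cg(s)$, we get

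$$|\langle\omega,w\rangle|\le CT^{-1/2}S^{j\nu}\left\{\int_S^{2S}\!\!\int_E|z_k|\,dy\,ds+\iint|\mathcal N|\,dy\,ds\right\}.$$

Hölder's inequality bounds the first integral by $CS^{1-\alpha_k/\beta}(\iint|z_k|^{\beta/\alpha_k})^{\alpha_k/\beta}$. So (B.5) yields

$$|\langle\omega,w\rangle|\le CT^{-4\eta}\{1+\mathcal D(\omega)+\|\omega\|^2\}\qquad\text{for every }\omega.\tag{B.7}$$

*Step 3: reduction to low dimension.* The variable $\bar Y=\sum_{t_i\le0}g(-t_i)e^{\bar\alpha M_i}$ is integrable. By Condition 2, $|\partial_t^a\partial_x^bY|\le C_{a,b}(1+t)^{-a}\bar Y$.

Put $\delta=\eta/(4d+4)$. Partition $(0,T]\times E$ into $O(T^{(d+1)\delta}\log T)$ boxes of spatial side at most $T^{-\delta}$ and duration at most $T^{-\delta}(1+t)$, where $t$ is the starting time of the box. On each box, a Taylor polynomial of a sufficiently large fixed degree approximates $Y$ to within $C\bar Y/T$.

Thus, for large $T$, there is a deterministic subspace $\mathcal H$ of dimension $D\le T^{\eta/2}$ that contains $w$ and whose orthogonal projection $\Pi$ satisfies $\mathbb E\|Y-\Pi Y\|\to0$. Let $Z$ be an independent standard Gaussian vector in $\mathcal H$, and put

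$$X=\Pi Y+T^{-\eta/2}Z.$$

Then $\mathbb E\|X-Y\|\to0$. It remains to show that the laws of $X$ and $X+w$ merge in total variation.

*Step 4: Fourier smoothing.* The density $F$ of $X$ on $\mathcal H$ satisfies

$$|\hat F(\omega)|=\exp\{-\mathcal D(\omega)-T^{-\eta}\|\omega\|^2/2\}.$$

If $|\langle\omega,w\rangle|\ge T^{-\eta}$ and $T$ is large, (B.7) gives $\mathcal D(\omega)+\|\omega\|^2\ge T^{3\eta}/C$. For such $\omega$,

$$|\hat F(\omega)|\le e^{-T^{2\eta}/C}\,e^{-T^{-\eta}\|\omega\|^2/4}.\tag{B.8}$$

Take a real Schwartz function $\phi$ on $\mathbf R$ whose Fourier transform equals 1 on $[-1,1]$. Define

$$F_0(x)=\int_{\mathbf R}F(x-aw)\,T^{-\eta}\phi(T^{-\eta}a)\,da.$$

The Fourier transform of $F-F_0$ is bounded by $C|\hat F|$ and vanishes when $|\langle\omega,w\rangle|\le T^{-\eta}$. By (B.8) and Fourier inversion,

$$\sup|F-F_0|\le CT^{\eta D/2}e^{-T^{2\eta}/C}.$$

The ball of radius $T$ has volume at most $(2T)^D$. Since $D\log T=o(T^{2\eta})$, the integral of $|F-F_0|$ over this ball tends to zero. The integrals of $F$ and $|F_0|$ outside it also tend to zero, because $\mathbb E\|X\|=O(\sqrt T)$, $\|w\|=O(1)$ and $\eta<1$. Hence $\|F-F_0\|_1\to0$.

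From the definition of $F_0$,

$$\|F_0(\cdot-w)-F_0\|_1\le T^{-\eta}\|\phi'\|_1.$$

Therefore $\|F(\cdot-w)-F\|_1\to0$, as required. $\square$

**Proof of Theorem 4.1(a) and (b).** Here $Q$ is convolution with a mixture of Gaussian densities of variance at least $\sigma^2$, restricted to $E$. The Fourier transform of this mixture is positive, so $Q$ is injective on $L^2(E)$. Each $Qv$ extends to a real analytic function on $\mathbf R^2$ that vanishes at infinity. So the range of $Q$ contains no nonzero polynomial.

(a) Condition 2 holds with $r=0$ if $\alpha<\beta/2$. Otherwise it holds with $r=1$, $\alpha_1=\alpha$ and $f_1$ a Gaussian kernel. If $\alpha/\beta<p-1/2$, no pair is active, so $I^*=I$.

If $\alpha/\beta>p-1/2$, the pair $(1,1)$ is active. A function orthogonal to every $f_1(\cdot,y)$ is annihilated by $Q$, so it is zero. Since $R$ is invertible, $V=L^2(E)$. Theorem 3.2 with $v=h\mu_1$, the coupling in Step 2 of Section A.1, and (A.1) show that the two laws merge. None of these uses noncriticality. The last claim is Lemma A.2.

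(b) Expanding the exponential in (4.1) gives (2.2), with $\alpha_k=\alpha-k\zeta$ and with $f_k$ a nonzero multiple of $|x-y|^{2(k-1)}$. In complex notation this power is $(z-y)^{k-1}(\bar z-\bar y)^{k-1}$. The monomials $y^a\bar y^b$ are linearly independent on $E$, so these functions span $\mathcal P_k$ as $y$ varies. Hence $V=\sum_jR^j\mathcal P_{k_j}$.

Suppose $\sum_{j=0}^JR^jP_j=0$ for polynomials $P_j$. Multiplying by $(1-Q)^J$ gives $\sum_{l=0}^JQ^l\tilde P_l=0$, where $(\tilde P_l)$ is an invertible linear transform of $(P_j)$. Then $\tilde P_0$ lies in the range of $Q$, so it vanishes. Cancelling $Q$ and repeating, we find that all $\tilde P_l$, and hence all $P_j$, vanish. So the sum is direct, and $V$ contains no nonzero constant. Its elements are real analytic.

If $\alpha-\zeta<(p-1/2)\beta$, then $V=\{0\}$. Otherwise $V$ contains the positive function $R1$. This is not orthogonal to $\partial_\gamma\lambda=\mu_1$ in the inner product of (2.3), so $I^*\ne I$.

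Finally, $h^\top I^*h=0$ means that $h^\top\nabla\lambda(0,\cdot)$ almost surely equals a deterministic element of $V$. By Lemma A.1, the $\vartheta$-component of $h$ is then zero. What remains is the condition $h_\gamma\mu_1\in V$. $\square$

**Proof of Proposition 4.2.** With probability tending to one, the interval $[-T,0]$ contains at least a constant times $T$ background quakes with $M\le1$. On this event $Y\ge a_1T^{1-p}$ throughout $(0,T]\times E$, for some $a_1>0$.

Put $\gamma'=\gamma+aT^{1-p}$, where $a\sup\mu_1=a_1/2$. The derivative at $\gamma'$ of the log-likelihood with $Y=0$ is

$$\int\frac{\mu_1}{\gamma'\mu_1+\Lambda}\,dW+\iint\frac{\mu_1\{Y-(\gamma'-\gamma)\mu_1\}}{\gamma'\mu_1+\Lambda}\,dt\,dx.$$

The first term is $O_P(\sqrt T)$. Since $\Lambda\le\lambda$, the ergodic theorem shows that the second exceeds a positive constant times $T^{2-p}$ with probability tending to one. As $2-p>1/2$ and the log-likelihood is concave, $\tilde\gamma>\gamma'$ with probability tending to one. $\square$

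**Proof of Proposition 4.3.** The orphan field is now a sum over the Poisson process of past mothers. The proof of Theorem 3.2 applies with $\mu$ replaced by $\varepsilon$, with $Q=0$, and with the last terms of (B.4) and (B.6) absent. The pair $(1,1)$ is active and the Gaussian profiles span a dense subspace of $L^2(E)$. Hence $\operatorname{dist}(Y+h/\sqrt T,\,Y)\to0$.

The mothers in $(0,T]$ have the same law under both parameters and are independent of $Y$. Given them and $Y$, the other quakes are Poisson with intensity $\gamma+Y+\Lambda$. The bound (A.1) completes the proof. $\square$
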